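# Average robustness without feature learning: Width helps only beyond $d^{\Theta(L^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much training can improve the average robustness of a deep network without learning features. Consider a Gaussian initialization of depth $L$, input dimension $d$ and width $d^\kappa$, with a ReLU whose kink is rounded at a vanishing scale. Allow every weight update that is polynomially small in relative spectral norm. We prove a phase transition at $\kappa\asymp L^2$. Far below it, every such update keeps nearly all of the initial sensitivity to input perturbations. Far above it, some update removes nearly all of it. For updates of prescribed Euclidean length we determine the optimal sensitivity exactly, as a staircase built from the iterated arc-cosine kernel. The lower bounds hold for every loss, sample size and optimizer, and extend far beyond the range of the usual linearization bounds. For the unrounded ReLU, we obtain the spectral lower bound under vanishing weight noise, and the staircase for updates shorter than the eighth root of the width.

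## 1 Introduction

The effect of width, depth and initialization on robustness remains disputed. Bubeck and Sellke (2021) show that robust interpolation requires over-parameterization, whereas the bounds of Huang et al. (2021) and Wu et al. (2021) deteriorate with width. Zhu et al. (2022) examine this disagreement through an average-case measure.

**Definition 1** (*perturbation stability*). For a network $f(\cdot;W)$ and a radius $\epsilon$,
$$\mathscr P(f,\epsilon)=\mathbb E_{x,\hat x}\,\big|\nabla_x f(x;W)^\top(x-\hat x)\big|,$$
where $x$ follows the data distribution and $\hat x$ is uniform in the ball of radius $\epsilon$ around $x$.

Smaller values mean better average robustness. Zhu et al. bound $\mathscr P$ from above under lazy training, and infer that width is eventually good while depth is bad under He initialization. Upper bounds, however, cannot show that an architecture obstructs robustness, or whether a better algorithm would overcome the obstruction. For that one needs the *minimum* of $\mathscr P$ over all weights that training can reach.

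We study this minimum, relative to the value at initialization. For width $m=d^\kappa$, we find the following.

- **Depth obstructs.** Without feature learning, the ratio stays above $1-C(\kappa/L^2)^{3/4}$. This includes adversarial training with unlimited data.
- **Width helps, at the matching scale.** Some update without feature learning brings the ratio below $C(L^2/\kappa)^{1/4}$.
- **The cost of forgetting the initialization is explicit.** If the squared distance travelled is at most $d^\nu$, the optimal ratio converges to a step function of $\nu$ that we compute. Moving all layers achieves no more than moving the last one.

The main technical step is to find, for each test input, a Gaussian coordinate of the initialization that drives the network's response there. These coordinates spread over about $m^2$ dimensions. We show that no small update can adapt to most of them, however it depends on the initialization.

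**Notations:** Limits are taken as $d\to\infty$ with the depth and all exponents fixed. Implicit constants may depend on these, except in Appendix C. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For deterministic $y$, the notation $X\prec y$, or $X=O_\prec(y)$, means $\|X\|_{L^q}\le d^{o(1)}y$ for every fixed $q$. An event is *negligible* if its probability is $O(d^{-C})$ for every $C$.

## 2 Related work

**Robustness at and near initialization:** Gradient norms of random ReLU networks are well understood (Hanin and Nica, 2020), and random networks have adversarial examples (Bartlett et al., 2021; Daniely and Mehalel, 2026). Wang et al. (2022) extend the latter to two-layer networks at bounded distance from initialization, and ask about more layers and larger distances. Dohmatob and Bietti (2022) show that linearized two-layer models of width proportional to $d$ inherit sensitivity from their initialization. Bombari et al. (2023) treat random-feature and tangent-kernel interpolators.

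Melamed et al. (2023) and Rabinovich and Weiss (2026) use directions orthogonal to the data, in which gradient descent leaves the first layer unchanged. Our data may fill the sphere, and every weight may move. Simon-Gabriel et al. (2019) and Das et al. (2026) study the persistence of the initialization experimentally.

**Wide and deep networks:** We use the kernel recursion of Cho and Saul (2009) and Daniely et al. (2016). Its behavior at large depth is known (Hayou et al., 2019), and Liang and Tran-Bach (2022) relate the coefficients of such kernels to branching processes. Staircases indexed by polynomial degree appear for linearized models in Ghorbani et al. (2021). Our Lemma 2 is a fixed-depth version of estimates of Allen-Zhu et al. (2019). Our Lemma 3 adapts the idea of Daniely and Granot (2019) of passing unbiased estimators through a smooth activation by using independent copies.

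## 3 Problem setting

**Assumption 1.** The input $x$ is uniform on the unit sphere of $\mathbb R^d$, and $m=\lfloor d^\kappa\rfloor$ with $\kappa\ge1$.

**Remark:** Theorem 3 relaxes the assumption on $x$. Nothing is assumed about labels.

### 3.1 Network

Let $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. Set
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\phi(z_l),\qquad f(x;W)=z_L .$$

**Activation:** We consider the ReLU $\phi(z)=z_+$ and the *rounded ReLU* $\phi(z)=\lambda\phi_*(z/\lambda)$. Here $\lambda\to0$ and $\lambda=d^{-o(1)}$, for instance $\lambda=1/\log d$. The function $\phi_*$ has bounded derivatives of every positive order and satisfies
$$|\phi_*(z)-z_+|\lesssim1,\qquad |\phi_*'(z)-1\{z>0\}|\lesssim(1+|z|)^{-1}.$$
Softplus, GELU and SiLU are admissible choices of $\phi_*$.

**Initialization:** All entries of $W$ are independent $\mathcal N(0,1)$. By homogeneity, the ReLU network of Zhu et al., with standard deviations $\beta_l$ and output factor $1/\alpha$, equals ours times $\alpha^{-1}(m/2)^{(L-1)/2}\prod_l\beta_l$. This factor is $2^{-(L-1)/2}/\sqrt d$ for LeCun, $\sqrt{2/d}$ for He, and $1$ for NTK initialization. It cancels in ratios, so one normalization covers all three. We put
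$$\mathcal S(W)=\sqrt{\pi/2}\;\mathscr P(f(\cdot;W),\epsilon)/\epsilon .$$
At initialization $\mathcal S(W)\to1$ in probability (Appendix B).

### 3.2 Training regimes

A trained network has weights $W+\Delta$, where $\Delta$ may depend on $W$ in any way. We consider two sets of updates:
$$\mathcal B_{\rm op}(\xi)=\{\Delta:\max_l\|\Delta_l\|_{\rm op}\le d^{-\xi}\sqrt m\},\qquad \mathcal B_{\rm F}(\nu)=\{\Delta:\|\Delta\|^2\le d^\nu\}.$$
Since $\|W_l\|_{\rm op}\asymp\sqrt m$, the first set allows a relative spectral change $d^{-\xi}$, with $\xi>0$ as small as we like. Spectral neighborhoods also underlie the lazy analysis of Zhu et al. Feature learning requires a relative spectral change of order one (Yang et al., 2023).

### 3.3 Kernel coefficients

Let $K(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, so that $K'(\cos\theta)=1-\theta/\pi$. Its $a$-fold iterate is a power series $K_a(u)=\sum_jc_{a,j}u^j$ with nonnegative coefficients, infinitely many of them positive. Moreover, $c_{a,0}>0$ and $K_a(1)=K_a'(1)=1$. Define
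$$\tau_{a,k}=\sum_{j\ge k}j\,c_{a,j},\qquad \chi_{a,k}=1-K_{L-1-a}'\Big(\sum_{j<k}c_{a,j}\Big),$$
the latter for $a\le L-2$. Both are positive. The number $\tau_{a,k}$ is the share of the squared gradient carried by degrees at least $k$ after $a$ hidden layers.

## 4 Main results

Section 4.1 locates the transition in width and depth. Section 4.2 gives the exact law in the Euclidean ball. Section 4.3 extends both lower bounds to finite perturbations and other data.

### 4.1 Optimal perturbation stability without feature learning

The following theorem is proved in Appendix C.

**Theorem 1.** *Under Assumption 1, let $L\ge3$ and $k=\lceil\kappa\rceil$, and let $\phi$ be a rounded ReLU. For $0<\xi<(\kappa-k+1)/2$,*
$$\max_{1\le a\le L-2}\sqrt{\tau_{a,k}\chi_{a,k}}-o_P(1)\le\min_{\Delta\in\mathcal B_{\rm op}(\xi)}\mathcal S(W+\Delta)\le\sqrt{\tau_{L-1,k}}+o_P(1).$$
*In particular, for an absolute constant $C$,*
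$$1-C\Big(\frac{\kappa}{L^2}\Big)^{3/4}-o_P(1)\le\min_{\Delta\in\mathcal B_{\rm op}(\xi)}\mathcal S(W+\Delta)\le C\Big(\frac{L^2}{\kappa}\Big)^{1/4}+o_P(1).$$
*The lower bounds hold for every $\xi>0$. For the ReLU they hold with $\mathcal S(W+\Delta)$ replaced by $\mathbb E_\Gamma\,\mathcal S(W+\Delta+\lambda\Gamma)$, where $\Gamma$ is independent standard Gaussian noise and $\lambda$ is as in Section 3.1.*

**Remark:** To halve the initial sensitivity within these neighborhoods, width $d^{cL^2}$ is necessary and width $d^{C'L^2}$ is sufficient, for absolute constants $c,C'$. No polynomial width gives $\mathcal S=o(1)$. The radius cannot be raised to order $\sqrt m$, since $\Delta_L=-W_L$ gives the zero function.

**Comparison with previous work:** Table 1 lists the closest results. The bound of Zhu et al. changes behavior near $m=L^3$. The transition in what training can achieve occurs much later, at $\log_dm\asymp L^2$.

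*Table 1: Results on robustness under lazy training, in our normalization.*

| Work | Depth | Networks covered | Conclusion |
|---|---|---|---|
| Zhu et al. (2022) | any | lazily trained | upper bound on $\mathscr P$ |
| Wang et al. (2022) | 2 | each hidden neuron moves $O(m^{-1/2})$, so $\Vert\Delta\Vert=O(1)$ | adversarial examples |
| Dohmatob and Bietti (2022) | 2 | linearized, $m\asymp d$, quadratic target | exact gradient energy |
| Theorem 1 | any fixed $L\ge3$ | all of $\mathcal B_{\rm op}(\xi)$, with $\Vert\Delta\Vert$ as large as $d^{-\xi}m$ | lower and upper bounds on $\min\mathscr P$ |

### 4.2 Exact perturbation stability at a given distance from initialization

The next theorem is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, let $L\ge2$ and let $\nu>0$ be a non-integer. Suppose that $\phi$ is a rounded ReLU and $\nu<\kappa$, or that $\phi$ is the ReLU and $\nu<\kappa/4$. Then*
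$$\min_{\Delta\in\mathcal B_{\rm F}(\nu)}\mathcal S(W+\Delta)\longrightarrow\sqrt{\tau_{L-1,\lceil\nu\rceil}}\quad\text{in probability}.$$
*An update of the last layer alone attains the limit.*

**Remark:** For $\nu>\kappa$ the minimum is zero with high probability. For $L=2$ the first three steps have heights $1$, $\sqrt{1/2}$ and $\sqrt{1/2-1/\pi}$. Erasing degree $j$ costs squared distance about $d^j$, and depth moves the gradient to degrees of order $L^2$ (Lemma 6).

**Training time:** Gradient flow in the coordinates $W$, on any smooth objective $\mathcal L\ge0$, satisfies $\|\Delta(t)\|^2\le t\int_0^t\|\dot\Delta\|^2\le t\mathcal L(W)$. For a rounded ReLU, halving $\mathcal S$ therefore requires $t\mathcal L(W)\ge\min\{m,d^{cL^2}\}^{1-o(1)}$, even if the objective penalizes input gradients directly.

This gives both sides of the debate on width a precise form. At a fixed training budget, a narrow network can reach weights that erase its initialization and a wide one cannot. At a fixed small relative displacement, only a very wide network can erase most of it.

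### 4.3 Finite perturbations and general data

Let $v$ be a uniform unit vector orthogonal to $x$, and let $\zeta=(x,v)$. For $r\in(0,\pi/4)$ put
$$x^\pm=x\cos r\pm v\sin r,\qquad Z(W)=f(x^+;W)-f(x^-;W).$$
The following result, proved in Appendix A, implies both lower bounds above.

**Theorem 3.** *Let $x$ have any distribution on the unit sphere whose independent samples satisfy $\langle x,x'\rangle\prec d^{-\gamma/2}$, with $0<\gamma\le1$. Consider either setting below.*

*(a) $\mathcal B=\mathcal B_{\rm op}(\xi)$ with $\xi>0$, the network is as in Theorem 1, $k=\lceil\kappa/\gamma\rceil$, and $\Lambda=\max_a\sqrt{\tau_{a,k}\chi_{a,k}}$.*

*(b) $\mathcal B=\mathcal B_{\rm F}(\nu)$, the network and $\nu$ are as in Theorem 2, $k=\lfloor\nu/\gamma\rfloor+1$, and $\Lambda=\sqrt{\tau_{L-1,k}}$.*

*There are constants $\Lambda_r$, tending to $\Lambda$ as $r\to0$, such that for every fixed $r$ and every bounded, nondecreasing Lipschitz function $\psi$,*
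$$\inf_{\Delta\in\mathcal B}\mathbb E_\zeta\,\psi\Big(\frac{|Z(W+\Delta)|}{2r}\Big)\ge\mathbb E_{g\sim\mathcal N(0,1)}\,\psi(\Lambda_r|g|)-o_P(1).$$
*For the ReLU in (a), the noise $\lambda\Gamma$ is added to the weights and included in the expectation.*

**Remark:** Since $\psi$ is bounded, the sensitivity is present at typical inputs and does not come from rare large gradients.

## 5 Conclusions

We have determined how the best average robustness available without feature learning depends on the architecture. The initialization sets the scale of the sensitivity. Depth places it in degrees of order $L^2$. Width determines how many degrees a lazy update can erase, namely of order $\log_dm$. When $\log_dm\ll L^2$, a substantial gain requires some layer to move by nearly its own spectral norm.

## Appendix introduction

Appendices A, B and C prove Theorems 3, 2 and 1, respectively. Appendix D discusses limitations.

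Throughout, $\max_l\|W_l\|_{\rm op}\le3\sqrt m$ outside a negligible event. The variables to which we apply $\prec$ have polynomially bounded moments, so negligible events can be ignored. The relation $\prec$ respects sums and products and, by Minkowski's inequality, averages.

## A Proof of the lower bound for finite perturbations

### A.1 Relevant lemmas

For the ReLU network and a layer $l<L$, let $\Psi(z)$ be the gradient of the output with respect to $z_l$, evaluated at $z_l=z$. The function $\Psi$ depends only on $W_{l+1},\dots,W_L$.

**Lemma 1** (Kernels). *The ReLU network satisfies the following.*

*(a) Uniformly over fixed unit vectors $y,y'$, $\;\langle h_a(y),h_a(y')\rangle=K_a(\langle y,y'\rangle)+O_\prec(m^{-1/2})$.*

*(b) Let $M$ be an independent standard Gaussian matrix with $m$ rows. Let $y,y'$ be fixed nonzero vectors with cosine $u$, where either $y=y'$ or $|u|$ is bounded away from $1$. Then $\langle\Psi(My),\Psi(My')\rangle=K_{L-l}'(u)+O_\prec(m^{-1/2})$.*

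*Proof.* (a) Condition on features $h,h'$ with cosine $u$. The next inner product is an average of $m$ independent subexponential variables with mean $\|h\|\|h'\|K(u)$. The same holds for the squared norms. Since $K$ is 1-Lipschitz, induction gives (a).

(b) By homogeneity, take $y,y'$ of unit length. Let $J,J'$ be the Jacobians of $h_{L-1}$ with respect to $z_l$ at the two inputs. Their spectral norms are $\prec m^{-1/2}$. For an independent standard Gaussian vector $g$, consider the Gaussian quadratic forms
$$\langle\Psi(My),\Psi(My')\rangle=W_LJJ'^\top W_L^\top\quad\text{and}\quad\langle Jg,J'g\rangle.$$
Both have conditional mean $\operatorname{tr}(J^\top J')$ and fluctuations $\prec\sqrt m\,\|J\|_{\rm op}\|J'\|_{\rm op}\prec m^{-1/2}$. It suffices to evaluate the second.

Let $t,t'$ be the derivatives of the features $h,h'$ in direction $g$ after $j$ activations. We claim that $\|t\|,\|t'\|\prec1$, that their inner products with $h,h'$ are $\prec m^{-1/2}$, and that $\langle t,t'\rangle=K_j'(u)+O_\prec(m^{-1/2})$.

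For $j=1$ this holds because $g$ is independent of the gates, and two gates with cosine $u$ are both open with probability $K'(u)/2$. For the next layer, project $t,t'$ off $\operatorname{span}(h,h')$. By (a), either $h=h'$ or their Gram matrix is well conditioned, so the change is $\prec m^{-1/2}$. The Gaussian images of the projected vectors are independent of the next preactivations. The same averaging therefore applies, and multiplies $\langle t,t'\rangle$ by $K'(K_j(u))+O_\prec(m^{-1/2})$. ∎

**Lemma 2** (Stability of weight gradients). *Fix a unit vector $x$, a number $p<1/3$ and a sequence $\omega\to0$. Put $e=\omega+\lambda$ for a rounded ReLU and $e=\omega$ for the ReLU. Then*
$$\sup_{\max_l\|W_l'-W_l\|_{\rm op}\le\omega\sqrt m}\|\nabla_Wf(x;W')-\nabla_Wf^{\rm ReLU}(x;W)\|=O_P(e^p).$$

*Proof.* Unprimed quantities refer to the ReLU network at $W$, and all bounds are uniform in $W'$. Induction gives $\|h_l'-h_l\|\lesssim e$ and $\|z_l'-z_l\|\lesssim e\sqrt m$.

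Let $D_l,D_l'$ be the diagonal matrices of activation derivatives, and put $s=e^{2/3}$. There are $O_P(ms)$ coordinates with $|z_{l,j}|\le2s$, and $O(me^2/s^2)$ with $|z_{l,j}'-z_{l,j}|>s$. On all others the derivatives differ by $O(e/s)$. Hence $D_l'-D_l$ has bounded entries and $\|D_l'-D_l\|^2=O_P(me^{2/3})$.

Write $\delta_l=\partial f/\partial z_l=D_ly_l$, where $y_l=\sqrt{2/m}\,W_{l+1}^\top\delta_{l+1}$ and $\delta_L=1$. These vectors have norm $O_P(1)$. The vector $\delta_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}h_l$. So the part of $y_l$ orthogonal to $h_l$ is conditionally Gaussian with covariance at most $2\|\delta_{l+1}\|^2I/m$. The parallel part has norm $O_P(m^{-1/2})$, because $\langle z_{l+1},\delta_{l+1}\rangle=f(x)=O_P(1)$ by Euler's identity.

Thus $\|y_l\|_{\ell^q}=O_P(m^{1/q-1/2})$ for each $q\ge2$. For large $q$, Hölder's inequality gives
$$\|(D_l'-D_l)y_l\|=O_P(e^{1/3-2/(3q)})=O_P(e^p).$$
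Therefore $\|\delta_l'-\delta_l\|\lesssim\|\delta_{l+1}'-\delta_{l+1}\|+O_P(e^p)$. The claim follows from $\nabla_{W_l}f=\delta_lh_{l-1}^\top$. ∎

A trained network may amplify the bias caused by weight noise by a factor of order $\sqrt m$. The next lemma removes this bias with the generalized jackknife (Schucany et al., 1971).

**Lemma 3** (Evaluation from noisy weights). *Let $\phi$ be a rounded ReLU, and let $\eta\le d^{-c}$ for some $c>0$. There is a randomized function $\hat f$ such that*
$$\mathbb E\,|\hat f(x;W'+\eta\Gamma)-f(x;W')|\to0$$
*for standard Gaussian $\Gamma$, uniformly over unit $x$ and fixed $W'$ with $\max_l\|W_l'\|_{\rm op}\le5\sqrt m$.*

*Proof.* Fix an integer $q\ge2$ with $\sqrt m(\eta/\lambda)^q\to0$, and let $n=q^L$. Given $Y=W'+\eta\Gamma$, draw independent standard Gaussians $\Gamma^{(1)},\dots,\Gamma^{(n)}$ with average $\bar\Gamma$. The variables $Y+\sqrt n\,\eta(\Gamma^{(i)}-\bar\Gamma)$ are independent with law $\mathcal N(W',n\eta^2I)$.

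Project each matrix of each copy, in Frobenius distance, onto the spectral ball of radius $6\sqrt m$. This map is 1-Lipschitz and changes means by $O(m^{-10})$. Denote the projected copies by $\tilde W_l$.

Choose $w_1,\dots,w_q$ with $\sum_sw_s=1$ and $\sum_sw_ss^{-i}=0$ for $1\le i<q$. Start from $\hat z_1=\tilde W_1x$. Given the construction of $\hat z_l$, run it $q$ times on disjoint copies, and let $\bar z_s$ be the average of the first $s$ runs. With a fresh copy $\tilde W_{l+1}$, set
$$\hat h_l=\sqrt{2/m}\sum_sw_s\phi(\bar z_s),\qquad\hat z_{l+1}=\tilde W_{l+1}\hat h_l .$$
By induction, $\|\hat h_l\|\lesssim1$ surely, and $\hat z_l$ is an $O(\eta)$-Lipschitz function of the underlying standard Gaussians. By Gaussian concentration, each coordinate of $\hat z_l-\mathbb E\hat z_l$ is $O(\eta)$ in every fixed $L^i$ norm.

For $1\le i\le q$, the $i$-th moment of an average of $s$ i.i.d. centered variables is a combination of $s^{-1},\dots,s^{-(q-1)}$ with coefficients independent of $s$. Expand $\phi$ to order $q$ around $\mathbb E\hat z_l$, coordinatewise. After taking expectations, the weights $w_s$ cancel every term of positive order. The remainder is $O(\eta^{q+1}\lambda^{-q})$ per coordinate. Consequently
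$$\|\mathbb E\hat z_{l+1}-z_{l+1}\|\lesssim\|\mathbb E\hat z_l-z_l\|+\sqrt m(\eta/\lambda)^q+m^{-10},$$
where $z_l$ is computed at $W'$. So $\hat f=\hat z_L$ has bias $o(1)$ and standard deviation $O(\eta)$. ∎

We now construct the direction in weight space attached to a test input.

**Lemma 4** (Probes). *Let the data be as in Theorem 3. Fix $r$, $k$ and $1\le a\le L-1$, and let $l=a+1$. If $l=L$, put $N=\min\{m,d^{\gamma k}\}$. If $l<L$, assume $d^{\gamma k}\ge m$ and put $N=m^2$. There is a matrix $U(W,\zeta)$ of the shape of $W_l$, with $\|U\|=1$, that has the following properties.*

*(P1) There is an orthogonal projection $\Pi$, determined by $\zeta$ and $W_1,\dots,W_{l-1}$, such that $U\Pi=0$ and $U$ depends on $W_l$ only through $W_l\Pi$.*

*(P2) For independent $\zeta,\zeta'$, $\;\langle U(W,\zeta),U(W,\zeta')\rangle\prec N^{-1/2}$.*

*(P3) $\langle\nabla_{W_l}Z^{\rm ReLU}(W),U\rangle$ converges in probability to a constant $2r\Lambda_r\ge0$. As $r\to0$, $\Lambda_r^2$ tends to $\tau_{a,k}$ if $l=L$, and to $\tau_{a,k}\chi_{a,k}$ if $l<L$.*

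*Proof.* We use the ReLU network and write $h=h_a$. Split $K_a=K^<+K^\ge$ into the terms of degree below $k$ and at least $k$. All limits in $d$ below hold outside negligible events.

**Step 1: removing low degrees.** Let $T_sF(y)$ be the average of $F$ over unit vectors whose inner product with $y$ is $s$. If $F$ is a polynomial of degree below $k$, then $T_sF(y)$ is a polynomial in $s$ of degree below $k$, equal to $F(y)$ at $s=1$.

Take nodes $s_i=i/\log d$ for $0\le i<k$, and let $w_i$ be the Lagrange weights for extrapolation to $1$. Then $A=\sum_iw_iT_{s_i}$ fixes all such polynomials, and $\sum_i|w_i|\lesssim(\log d)^{k-1}$. Put
$$h^<=Ah,\qquad h^\ge=h-Ah.$$
By Lemma 1(a), an inner product of these features at $y$ and $y'$ is obtained, up to $O_\prec(m^{-1/2})$, by applying the corresponding operators to $K_a(\langle y,y'\rangle)$. The result depends only on $u=\langle y,y'\rangle$. Applying $T_s$ in either variable replaces $u$ by $su+O_\prec(d^{-1/2})$ inside an average. This has two consequences.

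First, both $\sum_iw_iK_a(s_iu)$ and $\sum_{i,j}w_iw_jK_a(s_is_ju)$ equal $K^<(u)+O(1/\log d)$. Thus, for fixed $u$,
$$\langle h^<(y),h(y')\rangle\to K^<(u),\qquad\langle h^<(y),h^<(y')\rangle\to K^<(u).\tag{1}$$

Second, $I-A$ annihilates $K^<(\langle\cdot,y'\rangle)$, and $|K^\ge(u)|\le|u|^k$. Take $y\in\{x,x^\pm\}$ and $y'\in\{x',x'^\pm\}$ from independent $\zeta,\zeta'$, so that $u\prec d^{-\gamma/2}$. Then
$$\langle h^\ge(y),F(y')\rangle\prec m^{-1/2}+d^{-\gamma k/2}\qquad\text{for }F\in\{h,h^<,h^\ge\}.\tag{2}$$

**Step 2: the right factor.** Let $\Pi$ project onto $\operatorname{span}(h^<(x),h^\ge(x))$. Put
$$t_0=h^\ge(x^+)-h^\ge(x^-),\qquad t=(I-\Pi)t_0 .$$
Because $\langle x^+,x\rangle=\langle x^-,x\rangle$, the inner products of $t_0$ with both spanning vectors are $\prec m^{-1/2}$. By (1), their Gram matrix tends to $\operatorname{diag}(K^<(1),K^\ge(1))$, which is invertible. Hence $\|t-t_0\|\prec m^{-1/2}$.

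Let $E_r=2(K^\ge(1)-K^\ge(\cos2r))>0$, and let primes refer to $\zeta'$. Equations (1) and (2) give
$$\|t\|^2\to E_r,\qquad\langle h(x^\pm),t\rangle\to\pm E_r/2,\qquad\langle t,t'\rangle\prec m^{-1/2}+d^{-\gamma k/2}.\tag{3}$$
Also $E_r/(4r^2)\to\tau_{a,k}$ as $r\to0$. If $l=L$, then $U=t^\top/\|t\|$ has all three properties.

**Step 3: the left factor.** Suppose that $l<L$, and let $b=L-l$. Put
$$\varsigma=(\|h(x)\|^2-\|h^<(x)\|^2)_+^{1/2},\qquad\delta=\Psi(W_lh(x))-\mathbb E_g\Psi(W_lh^<(x)+\varsigma g),$$
where $g$ is a standard Gaussian vector. Define $U=\delta t^\top/(\|\delta\|\|t\|)$. Property (P1) is immediate.

The vector $W_lh^<(x)+\varsigma g$ is the image of $(h^<(x),\varsigma)$ under the Gaussian matrix $(W_l,g)$. Outside a negligible event, this padded vector has norm exactly $\|h(x)\|$. Independent copies of $g$ correspond to different padding coordinates. We may therefore apply Lemma 1(b) conditionally on the lower layers. With (1), it gives
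$$\|\delta\|^2\to1-K_b'(K^<(1))=\chi_{a,k},$$
$$\langle\Psi(W_lh(x^\pm)),\delta\rangle\to\chi^{(r)}:=K_b'(K_a(\cos r))-K_b'(K^<(\cos r)).$$
Since $\nabla_{W_l}f(y)=\Psi(W_lh(y))h(y)^\top$, equation (3) shows that the limit in (P3) is $\chi^{(r)}\sqrt{E_r/\chi_{a,k}}$. Moreover $\chi^{(r)}\to\chi_{a,k}$ as $r\to0$. This proves (P3).

By Lemma 1(b) again,
$$\langle\delta,\delta'\rangle=K_b'(u_1)-K_b'(u_2)-K_b'(u_3)+K_b'(u_4)+O_\prec(m^{-1/2}).$$
Here the $u_i$ are the four inner products of $h(x),h^<(x)$ with $h(x'),h^<(x')$, all divided by $\|h(x)\|\|h(x')\|$. By (2), they agree up to $O_\prec(m^{-1/2})$. They tend to $K_a(0)\in(0,1)$, near which $K_b'$ is Lipschitz. Hence $\langle\delta,\delta'\rangle\prec m^{-1/2}$, and with (3) this proves (P2).

On the negligible events $t=0$ and $\delta=0$, replace $t$ by a unit vector in $\ker\Pi$ chosen as a function of $\Pi$, and $\delta$ by a fixed unit vector. ∎

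The central lemma says that the coordinate of the initialization along a probe can be resampled while the noisy update is held fixed.

**Lemma 5** (Resampling). *Let $U$ satisfy (P1) and (P2), and let $O$ denote the layers other than $W_l$. Let $\Delta$ be a measurable function of $W$ with $\|\Delta\|^2\le B^2:=Nd^{-4\sigma}$, where $\sigma>0$. It may have extra coordinates, in which $W$ is taken to be zero. For independent standard Gaussians $\Gamma_0,\Gamma_1,\tilde G$, define*
$$\rho=(1+\eta^2)^{-1/2},\qquad V=\rho(W_l+\eta\Gamma_0),\qquad Y=W+\Delta+\eta\Gamma_1 .$$
*Let $W^V$ be $W$ with $W_l$ replaced by $V$, and put*
$$U=U(W^V,\zeta),\qquad G=\langle V,U\rangle,\qquad\tilde Y=Y+\rho(\tilde G-G)U,$$
*where the shift is in layer $l$. For some deterministic $\eta^2\in[d^{-\sigma},2d^{-\sigma}]$, the total variation distance between the laws of $(O,\zeta,Y)$ and $(O,\zeta,\tilde Y)$ tends to zero.*

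*Proof.* **Step 1: choosing $\eta$.** Given $O$, let $p_t$ be the density of $(W_l+\sqrt t\,\Gamma_0,\;W+\Delta+\sqrt t\,\Gamma_1)$. Let $p_t^0$ be the same density with $\Delta=0$. Convexity of relative entropy gives $\mathrm{KL}(p_t\|p_t^0)\le B^2/(2t)$. The relative de Bruijn identity (see Verdú, 2010) states that
$$\frac{d}{dt}\mathrm{KL}(p_t\|p_t^0)=-\frac12\,\mathbb E_{p_t}\|\nabla\log(p_t/p_t^0)\|^2 .$$
Average over $O$ and integrate over $[d^{-\sigma},2d^{-\sigma}]$. Some $t=\eta^2$ in this interval satisfies
$$\mathbb E\|\nabla\log(p_t/p_t^0)\|^2\le4B^2/\eta^4.\tag{4}$$

**Step 2: two bounds on the score.** Let $D=Y-\rho V$, with $V$ placed in layer $l$. Let $q$ be the density of $(V,D)$ given $O$, which is smooth and positive. Put
$$S=V+\nabla_V\log q(V,D).$$
At fixed $D$ we have $\nabla_V=\rho^{-1}\nabla_1+\rho\nabla_{Y_l}$, where $\nabla_1$ acts on the first argument of $p_t$. When $\Delta=0$, the standard Gaussian $V$ is independent of $D$, so the expression defining $S$ vanishes. In general, therefore, $S=(\rho^{-1}\nabla_1+\rho\nabla_{Y_l})\log(p_t/p_t^0)$. By (4),
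$$\mathbb E\|S\|^2\lesssim B^2/\eta^4.\tag{5}$$
Differentiating the Gaussian convolution also gives
$$S=-\mathbb E\Big[\frac{\Gamma_0-\rho\eta V}{\rho\eta}+\frac{\rho\,\Gamma_{1,l}}{\eta}\;\Big|\;O,V,D\Big].$$
The vector inside is independent of $(O,V)$ and has covariance $(1+\rho^2)\eta^{-2}I$. By Jensen's inequality,
$$Q:=\mathbb E[S\otimes S\mid O,V]\preceq2\eta^{-2}I.\tag{6}$$

**Step 3: the score along a typical probe.** Let $\Sigma=\mathbb E_\zeta[U\otimes U]$, a function of $(O,V)$. Since $W^V$ is standard Gaussian, (P2) gives $\mathbb E\|\Sigma\|^2\le d^{o(1)}/N$. By (5) and (6), $\mathbb E\|Q\|^2\le2\eta^{-2}\,\mathbb E\operatorname{tr}Q\lesssim B^2/\eta^6$. As $\zeta$ is independent of $(O,V,D)$, Cauchy–Schwarz gives
$$\mathbb E\langle S,U\rangle^2=\mathbb E\operatorname{tr}(\Sigma Q)\le\frac{d^{o(1)}B}{\eta^3\sqrt N}\le d^{-\sigma/2+o(1)}.\tag{7}$$

**Step 4: resampling.** Let $V^\circ=V-GU$. By (P1), once $O$, $\zeta$ and $V\Pi=V^\circ\Pi$ are fixed, $U$ is a fixed unit vector in the complementary coordinates $V(I-\Pi)$. By Fubini's theorem, the density of $G$ given $(O,\zeta,D,V^\circ)$ is proportional to $s\mapsto q(V^\circ+sU,D)$.

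The Fisher information $\mathcal I$ of this law relative to $\mathcal N(0,1)$ is the conditional mean of $\langle S,U\rangle^2$. The Gaussian logarithmic Sobolev inequality $\mathrm{KL}\le\mathcal I/2$ (Gross, 1975) and Pinsker's inequality bound its total variation distance from $\mathcal N(0,1)$ by $\sqrt{\mathcal I}/2$. By (7), this tends to zero in mean. Finally, $Y=D+\rho(V^\circ+GU)$ and $\tilde Y=D+\rho(V^\circ+\tilde GU)$, which proves the claim. ∎

### A.2 Proof of Theorem 3

In setting (a), apply Lemma 4 with a maximizing $a\le L-2$. In setting (b), apply it with $a=L-1$.

Fix $\varepsilon>0$. Let $\mathcal E$ be the event that the infimum in the theorem is below $\mathbb E\psi(\Lambda_r|g|)-\varepsilon$. We must show that $\mathbb P(\mathcal E)\to0$. The functional is continuous in $\Delta$, so on $\mathcal E$ we can measurably select a violating $\Delta(W)$ from a countable dense subset of $\mathcal B$. Put $\Delta=0$ elsewhere, and append $1_{\mathcal E}$ as an extra coordinate.

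In (a), $\|\Delta\|^2\le Ld^{-2\xi}m^2+1$ and $N=m^2$. In (b), $\|\Delta\|^2\le d^\nu+1$ and $\nu<\min\{\kappa,\gamma k\}$. In both cases Lemma 5 applies for some $\sigma>0$. With its notation, set
$$W'=W+\Delta,\qquad W''=W'+\rho(\tilde G-G)U.$$

**Recovering the response.** We claim that some randomized function $F$ of $(O,\zeta,Y)$ satisfies
$$F(Y)=Z(W')+o_P(1),\qquad F(\tilde Y)=Z(W'')+o_P(1).\tag{8}$$
Note that $Y=W'+\eta\Gamma_1$ and $\tilde Y=W''+\eta\Gamma_1$, with $\Gamma_1$ independent of $(W,W',W'',\zeta)$. There are three cases.

*Rounded ReLU.* Apply Lemma 3 at $x^+$ and $x^-$, and subtract.

*ReLU in (a).* Take $F(Y)=Z(Y+\sqrt{\lambda^2-\eta^2}\,\Gamma_2)$ with fresh noise $\Gamma_2$. Write $\lambda\Gamma=\eta\Gamma_1+\sqrt{\lambda^2-\eta^2}\,\Gamma_2$, and add $\lambda\Gamma$ to the definitions of $W'$ and $W''$. Then (8) holds exactly, and $W'$ is the noisy network of the theorem.

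*ReLU in (b).* Here $O=(W_1,\dots,W_{L-1})$. Let $t=h_{L-1}(x^+)-h_{L-1}(x^-)$, and let $M$ be its Jacobian with respect to $O$. Then $\|M\|_{\rm op}=O_P(m^{-1/2})$, and $\|M\|=O_P(1)$ because $M$ has $m$ rows. Define $F(Y)=Y_L\big(t+M(Y_{<L}-O)\big)$, so that
$$F(W+H)=Z(W)+\langle\nabla_WZ(W),H\rangle+H_LMH_{<L}.$$
Let $R=d^{\nu/2}$, and let $H_0$ be $W'-W$ or $W''-W$. Then $\|H_0\|\le2R$ with probability tending to one. Taking $H=H_0+\eta\Gamma_1$ gives
$$F(W+H)=Z(W)+\langle\nabla_WZ(W),H_0\rangle+O_P(\eta+R^2/\sqrt m).$$
By Lemma 2, the first two terms equal $Z(W+H_0)+O_P(R(R/\sqrt m)^p)$. Since $\nu<\kappa/4$, both errors vanish for $p$ close to $1/3$. This proves (8).

**Effect of resampling.** The weights $W^V$ are standard Gaussian and independent of $\zeta$, and $G$ is standard Gaussian by (P1). With probability tending to one, the segment from $W'$ to $W''$ lies within spectral distance $o(\sqrt m)$ of $W^V$. Integrate along this segment, using Lemma 2 and (P3) at $W^V$. This gives
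$$Z(W'')=Z(W')-2r\Lambda_rG+2r\Lambda_r\tilde G+o_P(1).\tag{9}$$

**Conclusion.** Thresholding the extra coordinate of $Y$ or $\tilde Y$ at $1/2$ recovers $1_{\mathcal E}$ with probability tending to one. Apply Lemma 5 to the product of this indicator with $\psi(|F|/2r)$. By (8) and (9),
$$\mathbb E\Big[1_{\mathcal E}\,\psi\Big(\frac{|Z(W')|}{2r}\Big)\Big]=\mathbb E\Big[1_{\mathcal E}\,\psi\Big(\Big|\frac{Z(W')}{2r}-\Lambda_rG+\Lambda_r\tilde G\Big|\Big)\Big]+o(1).$$
The variable $\tilde G$ is independent of everything else on the right. Shifting a centered Gaussian stochastically increases its absolute value, so the right side is at least $\mathbb P(\mathcal E)\,\mathbb E\psi(\Lambda_r|g|)-o(1)$. By the choice of $\Delta$, the left side is at most $\mathbb P(\mathcal E)(\mathbb E\psi(\Lambda_r|g|)-\varepsilon)$. Hence $\mathbb P(\mathcal E)\to0$. ∎

## B Proof of the exact law in the Euclidean ball

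For a fixed unit vector $e$, the mean of $|\langle e,u\rangle|$ is asymptotic to $\sqrt{2/(\pi d)}$ in both of the following cases: $u$ is uniform in the unit ball, or $u$ is uniform on the unit sphere of a hyperplane containing $e$. Splitting $\nabla_xf$ into tangential and radial parts therefore gives, for all weights,
$$(1-o(1))\,\mathbb E_\zeta|\partial_vf|\le\mathscr P/\epsilon\le(1+o(1))\,\mathbb E_\zeta|\partial_vf|+O(d^{-1/2})\,\mathbb E_x|\langle\nabla_xf,x\rangle|.\tag{10}$$

**Lower bound.** Motion along great circles preserves the law of $\zeta$. Integrating from $x^-$ to $x^+$ gives $\mathbb E_\zeta|Z|\le2r\,\mathbb E_\zeta|\partial_vf|$. The uniform distribution satisfies the hypothesis of Theorem 3 with $\gamma=1$. Apply that theorem with $\psi=\min\{\cdot,T\}$, and let $d\to\infty$, then $T\to\infty$, then $r\to0$. By (10), in either setting of Theorem 3,
$$\inf_{\Delta\in\mathcal B}\mathcal S(W+\Delta)\ge\Lambda-o_P(1),\tag{11}$$
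with the noise average included for the ReLU in setting (a).

**Upper bound.** Let $k=\lceil\nu\rceil$ and $h=h_{L-1}$, for the activation in use. Let $P_j$ be the projection onto spherical harmonics of degree $j$, applied coordinatewise, and let $P=\sum_{j<k}P_j$. The function $Ph$ takes values in a subspace $\mathcal H\subset\mathbb R^m$ of dimension $O(d^{k-1})$, which is independent of $W_L$.

Choose $\Delta_L=-W_L\Pi_{\mathcal H}$ and leave the other layers unchanged. Then $\|\Delta\|^2=O_P(d^{k-1})$, so $\Delta\in\mathcal B_{\rm F}(\nu)$ with probability tending to one. Given $\zeta$ and the lower layers, the new derivative $\partial_vf$ is a centered Gaussian with variance
$$\operatorname{dist}(\partial_vh,\mathcal H)^2\le\|\partial_v(h-Ph)\|^2 .$$
Spherical harmonics diagonalize the Dirichlet form, so
$$\mathbb E\|\partial_v(h-Ph)\|^2=\mathbb E\|\partial_vh\|^2-\sum_{j<k}\frac{j(j+d-2)}{d-1}\,\mathbb E\|P_jh(x)\|^2.\tag{12}$$

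*The first term.* A layer with input $h$ and tangent vector $t$ produces a tangent vector of mean squared norm $2\mathbb E[\phi'(w^\top h)^2(w^\top t)^2]$, where $w$ is standard Gaussian. For the ReLU this is at most $\|t\|^2$, by the symmetry $w\mapsto-w$. Rounding changes it by $o(1)\|t\|^2$ when $\|h\|\ge1/2$, which fails only on a negligible event. Thus $\mathbb E\|\partial_vh\|^2\le1+o(1)$. The same bound in direction $x$ shows that the radial term of (10) has expectation $o(1)$.

*The sum.* Let $\bar K(\langle x,y\rangle)=\mathbb E_W\langle h(x),h(y)\rangle$. The Hermite expansion of $h$ as a function of $W_1x$ gives $\bar K(u)=\sum_j\bar c_ju^j$ with $\bar c_j\ge0$. Rounding changes $h$ by $O(\lambda)$ in $L^2$, so Lemma 1(a) gives $\bar K\to K_{L-1}$ pointwise. By the continuity theorem for generating functions, $\bar c_j\to c_{L-1,j}$.

The number $\mathbb E\|P_jh(x)\|^2$ is the coefficient in $\bar K$ of the $j$-th Gegenbauer polynomial, normalized to equal $1$ at $u=1$. Every monomial has nonnegative Gegenbauer coefficients, and the $j$-th coefficient of $u^j$ tends to $1$ as $d\to\infty$. Hence $\mathbb E\|P_jh(x)\|^2\ge c_{L-1,j}-o(1)$.

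It follows that (12) is at most $\tau_{L-1,k}+o(1)$. By (10) and Jensen's inequality,
$$\mathbb E\,\mathcal S(W+\Delta)\le\sqrt{\tau_{L-1,k}}+o(1).$$
By (11), the same nonnegative variable is at least $\sqrt{\tau_{L-1,k}}-o_P(1)$. It therefore converges to $\sqrt{\tau_{L-1,k}}$ in probability, which proves Theorem 2. The same argument with $\Delta=0$, $P=0$ and small $\nu$ gives $\mathcal S(W)\to1$. ∎

## C Proof of the phase transition in width and depth

All implicit constants in this appendix are absolute.

### C.1 Relevant lemma

**Lemma 6.** *For $a,k\ge1$ and $L\ge3$,*
$$1-\tau_{a,k}\lesssim(\sqrt k/a)^3,\qquad\tau_{a,k}\lesssim a/\sqrt k,\qquad1-\max_{a\le L-2}\tau_{a,k}\chi_{a,k}\lesssim(\sqrt k/L)^{3/2}.$$

*Proof.* For $\theta\in(0,\pi/2]$, define $\theta_0=\theta$ and $\cos\theta_{i+1}=K(\cos\theta_i)$. We have $K(\cos\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi>0$. Hence $0<\theta_1<\theta$ and
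$$\theta_1=\theta-\theta^2/(3\pi)+O(\theta^3).$$
So $1/\theta_1-1/\theta$ lies between two positive constants. This gives $\theta_i\asymp\theta/(1+i\theta)$ and $\sum_i\theta_i^2\lesssim1$. Also $1-\theta_i/\pi=(\theta_{i+1}/\theta_i)^3e^{O(\theta_i^2)}$. Since $K_a'(\cos\theta)=\prod_{i<a}(1-\theta_i/\pi)$, we obtain
$$K_a'(\cos\theta)\asymp(1+a\theta)^{-3},\qquad1-K_a'(\cos\theta)\le a\theta/\pi,\qquad1-K_a(\cos\theta)\asymp\frac{\theta^2}{(1+a\theta)^2}.\tag{13}$$

Take $u=\cos\theta=1-1/(2k)$, so that $\theta\asymp k^{-1/2}$. For $1\le j<k$ we have $u^{j-1}\ge1/2$. Thus $1-\tau_{a,k}\le2K_a'(u)$, and (13) gives the first bound. For $j\ge k\ge2$ we have $u^{j-1}\le e^{-1/4}$. Thus $\tau_{a,k}\lesssim1-K_a'(u)$, and (13) gives the second bound, which is trivial for $k=1$.

Next, (13) and the inequality $1-(1-s)^j\le js$ give
$$a^{-2}\lesssim1-K_a(1-a^{-2})\le a^{-2}(1-\tau_{a,k})+\sum_{j\ge k}c_{a,j}.$$
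If $a/\sqrt k$ is large enough, the first bound then yields $\sum_{j\ge k}c_{a,j}\gtrsim a^{-2}$. So $\sum_{j<k}c_{a,j}=\cos\theta$ with $\theta\gtrsim1/a$. For $a\le L/4$, (13) gives $1-\chi_{a,k}\lesssim(a/L)^3$.

For the last bound we may assume that $L/\sqrt k$ is large. Choose $a=\lceil(L\sqrt k)^{1/2}\rceil$. Then both $1-\tau_{a,k}$ and $1-\chi_{a,k}$ are $O((\sqrt k/L)^{3/2})$. ∎

### C.2 Proof of Theorem 1

The first lower bound, including its ReLU version, is (11) in setting (a).

For the first upper bound, choose $\nu\in(k-1,\kappa-2\xi)$. The last-layer update of Theorem 2 has norm at most $d^{\nu/2}\le d^{-\xi}\sqrt m$ with probability tending to one. It therefore lies in $\mathcal B_{\rm op}(\xi)$ and achieves $\sqrt{\tau_{L-1,k}}+o_P(1)$.

The second display follows from Lemma 6, since $\kappa\le k\le2\kappa$. ∎

## D Limitation and discussion

We have not proved Theorem 1 for the unrounded ReLU without weight noise, nor Theorem 2 for that activation when $\kappa/4\le\nu<\kappa$. The missing ingredient is a substitute for Lemma 3, which needs smoothness.

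Theorem 1 locates the transition up to a constant factor in the exponent, and only Theorem 2 gives exact constants. Both let $d\to\infty$ at fixed depth. Their upper bounds exhibit an update without requiring it to fit labels, whereas their lower bounds apply whatever is fitted.

Finally, perturbation stability measures changes in the output. A classifier can tolerate such changes if its margin is large compared with the scale of the initialization, so our bounds do not by themselves imply misclassification.
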